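# A Short Proof of the Cut-Based Bounds for the Nonlinear Dual of Minimum Cost Network Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahuja, Hochbaum, and Orlin showed that a separable convex integer program whose constraints are dual to minimum cost network flow can be solved with $O(\log U)$ minimum cuts on graphs with $O(n^2)$ nodes. Here $n$ is the number of node variables and $U$ is their range. If only the arc costs are convex, one cut on $O(nU)$ nodes suffices. We give a short, self-contained proof of these results, including the sharper bounds for piecewise linear arc costs with a fixed number of pieces, and for two-variable constraints whose right-hand sides are divisible by a power of two. The graph construction is verified by counting the integers in an interval. A single comparison of slopes replaces both proximity theorems used in the original proof.

**Key Words.** Convex integer programming, Minimum cut, Proximity, Scaling, Network flow.

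## 1. Introduction.

We study the minimization of a separable function of integer node potentials and arc variables, under the constraints of the dual of minimum cost network flow. Let $E=E_1\cup E_2$ be a set of $m$ arcs on the nodes $1,\dots,n$. The problem is

$$\text{(Dual)}\qquad \begin{array}{ll} \text{Min} & \displaystyle\sum_{j=1}^{n} w_j(x_j) + \sum_{(i,j)\in E_1} e_{ij}(z_{ij}) \\ \text{subject to} & x_i - x_j \le c_{ij} + z_{ij},\quad 0\le z_{ij}\le\gamma_{ij} \quad \text{for } (i,j) \in E_1, \\ & x_i - x_j \le c_{ij} \quad \text{for } (i,j) \in E_2, \\ & \ell_j \le x_j \le u_j \quad \text{for } j = 1, \ldots, n, \\ & \mathbf x,\ \mathbf z \text{ integer}. \end{array}$$

All bounds and right-hand sides are integers, and $U=\max_j(u_j-\ell_j)\ge1$. The functions $e_{ij}$ are always convex.

As in [AHO2, Section 2.2], we take each $e_{ij}$ to be given in normalized form: it is nondecreasing and $e_{ij}(0)=0$. This loses no generality. Raising $z_{ij}$ only relaxes its constraint, so one may locate a minimizer of $e_{ij}$ by bisection, discard the values below it, and move the origin there.

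1.1. *Prior Research.* The proof of Ahuja, Hochbaum, and Orlin [AHO2] has three components. The first is a reduction to minimum cut through a binary program, building on [P], [HN], and [H]. It telescopes a double sum of second differences and then corrects for the ends of the ranges. The second is the proximity theorem of Hochbaum and Shanthikumar [HS] for matrices with bounded subdeterminants. This is needed in a projected form, for which [AHO2] refers to a separate manuscript. The third is a "strong" proximity theorem, with its own proof, for divisible right-hand sides.

Ishikawa [I] found essentially the same graph in the setting of Markov random fields. The second component can be replaced by the proximity theorem for $L^\natural$-convex functions of Iwata and Shigeno [IS]; see [M, Theorem 7.18] and [MMTT, Theorem 1.3]. Combining these two gives the shortest earlier route that we know. One checks that the objective is $L^\natural$-convex, decomposes the displacement of an extremal minimizer along its chain of level sets, and uses submodularity to bound each multiplicity in the decomposition. The third component must still be proved separately.

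Faster algorithms for the convex case are known. See [AHO1], and also Kolmogorov and Shioura [KS], whose steepest descent method with scaling uses $O(n\log U)$ cuts on smaller graphs. Our concern here is the proof, and we claim no new running time.

1.2. *The Main Contributions.* We prove all three bounds of [AHO2, Section 1.2]. Write $T(n,m)$ for the time needed to find a minimum source–sink cut in a graph with $n$ nodes and $m$ arcs.

THEOREM 1.1 [AHO2]. *Problem (Dual), with convex $e_{ij}$, can be solved or shown infeasible as follows.*

1. *For arbitrary $w_j$, one minimum cut suffices, and the time is $O(T(nU,mU^2))$.*
2. *For convex $w_j$, it suffices to find $\lfloor\log_2U\rfloor+1$ minimum cuts, each on at most $2n^2+2$ nodes. The time is $O(\log U\cdot T(n^2,mn^2))$. It is $O(\log U\cdot T(n^2,mn))$ if the $e_{ij}$ are piecewise linear with a fixed number of pieces.*
3. *Suppose that the $w_j$ are convex, that there are no variables $z_{ij}$, and that $2^\kappa\le U$ divides every $c_{ij}$. With $K=U/2^\kappa$, the time is*
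$$O\big(\min\{T(nK,mK),\ \log K\cdot T(n^2,mn)\}+\kappa\,T(n,m)\big).$$

The main simplification is that no general proximity theory is needed. The strong proximity proof in [AHO2] compares a unit move from a fine optimum with a double move from a coarse optimum, applied to the coordinates of largest displacement. We apply this comparison instead to the coordinates whose displacement exceeds a threshold $k$. Taking for $k$ a value that no displacement attains gives the general radius $n$. Taking $k=1$ gives the strong theorem, with half its original radius. One inequality about a convex function of one variable thus does the work of both theorems, without subdeterminants, submodularity, or a chain decomposition. The idea of examining the gaps between the levels of an extremal minimizer comes from the proof in [M].

The graph is, in substance, that of [I] and [AHO2], and our encoding of the $w_j$ is Ishikawa's. We shorten its verification by using the classical expansion of a convex function into hinge functions. Each hinge counts a family of cut arcs exactly, so no boundary terms arise.

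Section 2 gives the reduction to minimum cut and proves part 1. Section 3 proves the proximity theorem, and Section 4 deduces parts 2 and 3. These sections use no outside results. Section 5 recovers the application to minimum cost network flow.

1.3. *Notation.* We write $t^+=\max\{t,0\}$. A *box* $[\mathbf a,\mathbf b]$ is the set of integer vectors $\mathbf x$ with $\mathbf a\le\mathbf x\le\mathbf b$, and its *sides* are the numbers $b_j-a_j$. A vector is *even* if all its coordinates are even.

The *slopes* of a function $f$ on an interval of integers are the differences $f(t+1)-f(t)$. The function is convex when its slopes are nondecreasing. An integer $k$ is a *breakpoint* if the slopes on its two sides differ.

A function evaluation or arithmetic operation takes unit time. We assume $n=O(m)$; otherwise read $m+n$ for $m$. As usual, $T$ is at least linear, and constant factors in its arguments are suppressed. Logarithms in time bounds are taken to be at least 1.

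## 2. A Pseudopolynomial Reduction to One Cut.

2.1. *Removing the Constraints.* We first move the constraints into the objective, extending the penalty used in [AHO2, Section 2.2]. For $(i,j)\in E_2$ set $\gamma_{ij}=0$ and $e_{ij}(0)=0$. Choose

$$M>\sum_j(\max w_j-\min w_j)+\sum_{(i,j)\in E}e_{ij}(\gamma_{ij}),$$

where the extrema are over $[\ell_j,u_j]$. In part 1 they can be found by inspection. For convex $w_j$, their difference is at most $U$ times the larger absolute value of the first and last slopes, so a suitable $M$ is found in linear time.

Put $w_j(t)=w_j(\ell_j)+M(\ell_j-t)$ for $t<\ell_j$, and define

$$f_{ij}(t)=\begin{cases}0&\text{if } t\le c_{ij},\\ e_{ij}(t-c_{ij})&\text{if } c_{ij}\le t\le c_{ij}+\gamma_{ij},\\ e_{ij}(\gamma_{ij})+M(t-c_{ij}-\gamma_{ij})&\text{if } t\ge c_{ij}+\gamma_{ij}.\end{cases}$$

By the choice of $M$, each $f_{ij}$ is convex and nondecreasing, and a convex $w_j$ remains convex. For $\mathbf x\le\mathbf u$ let

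$$F(\mathbf x)=\sum_{j=1}^n w_j(x_j)+\sum_{(i,j)\in E}f_{ij}(x_i-x_j).\tag{2.1}$$

If $\mathbf x$ extends to a feasible solution of (Dual), then a cheapest extension is $z_{ij}=(x_i-x_j-c_{ij})^+$, and its cost is $F(\mathbf x)<M+\sum_j\min w_j$. Any other $\mathbf x$ incurs a penalty, so $F(\mathbf x)\ge M+\sum_j\min w_j$. Hence, for any $\mathbf a\le\boldsymbol\ell$, *a minimizer of $F$ over $[\mathbf a,\mathbf u]$ either solves (Dual) or shows that it is infeasible.*

2.2. *The Graph.*

LEMMA 2.1. *Let $F$ have the form (2.1), with arbitrary $w_j$ and convex nondecreasing $f_{ij}$. Then $F$ can be minimized over a box $[\mathbf a,\mathbf b]$ with sides at most $D$, where $D\ge1$, by one minimum cut on a graph with at most $nD+2$ nodes and $O(mD^2)$ arcs. If each $f_{ij}$ has $O(1)$ breakpoints, there are $O(mD)$ arcs.*

PROOF. On the range of $x_i-x_j$ over the box we have

$$f_{ij}(t)=\text{constant}+\sum_{a_i-b_j\le k<b_i-a_j}\lambda_{ijk}\,(t-k)^+,$$

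where the first coefficient is the first slope of $f_{ij}$ on this range, and each later one is the increase in slope at $k$. Thus all $\lambda_{ijk}\ge0$. Changing $F$ by a constant, we may drop the constants above and assume that $w_j\ge0$ on $[a_j,b_j]$.

Create a node $(j,p)$ for each $j$ and each $a_j<p\le b_j$. Let $(j,p)$ denote the source whenever $p\le a_j$, and the sink whenever $p>b_j$. Add the following arcs, keeping parallel copies:

- (i) for $a_j\le p\le b_j$, an arc $(j,p)\to(j,p+1)$ of capacity $w_j(p)$, and its reverse with infinite capacity;
- (ii) for each $\lambda_{ijk}>0$ and each $a_j+k<p\le b_i$, an arc $(i,p)\to(j,p-k)$ of capacity $\lambda_{ijk}$.

Because of the infinite arcs, the source sets of finite cuts are exactly the sets $\{(j,p):p\le x_j\}$ with $\mathbf x\in[\mathbf a,\mathbf b]$. Such a cut contains one arc of type (i) for each $j$, of capacity $w_j(x_j)$. It contains an arc of type (ii) precisely when

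$$x_j+k<p\le x_i.$$

There are $(x_i-x_j-k)^+$ such integers $p$, and all of them lie in the range listed in (ii). The capacity of the cut is therefore $F(\mathbf x)$.

For each $(i,j)$ there are at most $2D$ values of $k$, each with at most $2D$ values of $p$. Apart from the first value of $k$, only breakpoints have $\lambda_{ijk}>0$. This gives both arc bounds, and the graph can be built within the same bounds on time. □

Applying the lemma to $[\boldsymbol\ell,\mathbf u]$ proves part 1 of Theorem 1.1.

## 3. A Single Proximity Theorem.

We now bound the distance from a best even point to a best integer point. The $f_{ij}$ need not be monotone in this section.

THEOREM 3.1. *Let $F$ have the form (2.1), with all $w_j$ and $f_{ij}$ convex. Suppose that $\mathbf x$ minimizes $F$ over the even points of a box $B$. Then $F$ has a minimizer $\mathbf y$ over $B$ with $\|\mathbf y-\mathbf x\|_\infty\le\alpha$, where*

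- (a) *$\alpha=n$ in general;*
- (b) *$\alpha=1$ if every breakpoint of every $f_{ij}$ is even.*

PROOF. Take a minimizer $\mathbf y$ nearest to $\mathbf x$ in the $L_1$ norm, and put $\mathbf d=\mathbf y-\mathbf x$. Suppose that $\|\mathbf d\|_\infty>\alpha$. Negating all variables preserves the hypotheses, so we may assume that some coordinate of $\mathbf d$ exceeds $\alpha$.

In case (a), the other $n-1$ coordinates cannot cover $\{1,\dots,n\}$, so choose $k$ in this set different from every $d_j$. In case (b), choose $k=1$. Let $\boldsymbol\chi$ be the indicator vector of the nonempty set $S=\{j:d_j>k\}$. Since $d_j\ge2$ on $S$, the points $\mathbf x+2\boldsymbol\chi$ and $\mathbf y-\boldsymbol\chi$ lie coordinatewise between $\mathbf x$ and $\mathbf y$, and hence in $B$. We claim that

$$\tfrac12\,[F(\mathbf x+2\boldsymbol\chi)-F(\mathbf x)]\ \le\ F(\mathbf y)-F(\mathbf y-\boldsymbol\chi).\tag{3.1}$$

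The left side is nonnegative because $\mathbf x+2\boldsymbol\chi$ is even. So (3.1) makes $\mathbf y-\boldsymbol\chi$ a minimizer nearer to $\mathbf x$, which is a contradiction.

We check (3.1) term by term. A term of $F$ affected by a shift along $\boldsymbol\chi$ has the form $\varphi(x_i)$ or $\varphi(x_i-x_j)$ with $i\in S$ and $j\notin S$. Here $\varphi$ is one of the convex functions $w_i$, $f_{ij}$, or $t\mapsto f_{ji}(-t)$. If $p$ and $q$ are its arguments at $\mathbf x$ and $\mathbf y$, we need

$$\tfrac12\,[\varphi(p+2)-\varphi(p)]\ \le\ \varphi(q)-\varphi(q-1).\tag{3.2}$$

This holds when $q-p\ge2$, since slopes are nondecreasing. Now $q-p$ equals $d_i$ or $d_i-d_j$, so it is at least 2 unless $d_i=k+1$ and $d_j=k$. In case (a) the choice of $k$ excludes this exception. In case (b) the exception has $p$ even and $q=p+1$ odd. Then $q$ is not a breakpoint of $\varphi$, and (3.2) holds with equality. □

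REMARK 3.1. The radius in (a) is that of [IS], and it is tight [MMTT, Example 4.2]. For two-variable constraints with even $c_{ij}$, Theorem 4.1 of [AHO2] gives radius 2 in these units, where (b) gives radius 1.

## 4. A Polynomial Scaling Algorithm.

Assume that the $w_j$ are convex. By Section 2.1 it is enough to minimize $F$ over $[\mathbf a,\mathbf u]$ for some $\mathbf a\le\boldsymbol\ell$. For part 2 take $\mathbf a=\boldsymbol\ell$ and put $\kappa=0$. For part 3 obtain $\mathbf a$ by rounding each $\ell_j$ down to a multiple of $2^\kappa$. Translate $\mathbf a$ to the origin, and call the resulting box $[\mathbf 0,\mathbf u]$. In part 2 its largest side is $U$. In part 3 its sides are less than $2U$, and the single breakpoint of each $f_{ij}$ is still a multiple of $2^\kappa$.

For $s$ a power of two, define

$$F^{[s]}(\mathbf x)=F(s\mathbf x)\qquad\text{on}\qquad B^{[s]}=[\mathbf 0,\lfloor\mathbf u/s\rfloor].$$

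This function again has the form (2.1), with convex terms and nondecreasing arc terms $t\mapsto f_{ij}(st)$. If $k$ is a breakpoint of such an arc term, then $f_{ij}$ has a breakpoint strictly between $s(k-1)$ and $s(k+1)$. This has two consequences:

- (A) The scaled arc term has at most twice as many breakpoints as $f_{ij}$.
- (B) If all breakpoints of $f_{ij}$ are multiples of $2s$, those of the scaled term are even.

**Scaling Algorithm**

*Step 0.* Let $s$ be the least power of two exceeding $\max_ju_j$, and let $\mathbf x=\mathbf 0$.

*Step 1.* If $s=1$, output $\mathbf x$ and stop. Otherwise halve $s$. Then set $\alpha=1$ if $s<2^\kappa$, and $\alpha=n$ if not.

*Step 2.* Using Lemma 2.1, replace $\mathbf x$ by a minimizer of $F^{[s]}$ over the box $\{\mathbf y\in B^{[s]}:\|\mathbf y-2\mathbf x\|_\infty\le\alpha\}$. Return to Step 1.

PROOF OF THEOREM 1.1, PARTS 2 AND 3. We show that $\mathbf x$ minimizes $F^{[s]}$ over $B^{[s]}$ whenever Step 1 begins. Initially $B^{[s]}=\{\mathbf 0\}$. After $s$ is halved, $2\mathbf x$ minimizes $F^{[s]}$ over the even points of $B^{[s]}$, since these are the doubles of the points of $B^{[2s]}$. By Theorem 3.1, together with (B) when $s<2^\kappa$, the box in Step 2 contains a minimizer over all of $B^{[s]}$. The assertion is thus maintained, and the output minimizes $F$.

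In part 2 there are $\lfloor\log_2U\rfloor+1$ iterations, each applying Lemma 2.1 with $D=2n$. Each graph has at most $2n^2+2$ nodes and $O(mn^2)$ arcs. If the $e_{ij}$ have a fixed number of pieces, (A) reduces the number of arcs to $O(mn)$.

In part 3, (A) shows that every scaled arc term has at most two breakpoints. The last $\kappa$ iterations have $D=2$ and cost $O(T(n,m))$ each. The $O(\log K)$ earlier iterations cost $O(T(n^2,mn))$ each. Their only purpose is to minimize $F^{[2^\kappa]}$ over $B^{[2^\kappa]}$, a box with sides less than $2K$. They can therefore be replaced by one application of Lemma 2.1, at cost $O(T(nK,mK))$. The cheaper option gives the stated bound. □

## 5. The Application to Minimum Cost Network Flow.

We finish with the consequence drawn in [AHO2, Section 5]. Consider a feasible minimum cost flow problem with supplies $\sigma_j$, finite capacities $\bar u_{ij}$, and integer costs satisfying $|c_{ij}|\le C$ for a positive integer $C$. Its linear programming dual is

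$$\text{Min}\ -\sum_j\sigma_jx_j+\sum_{(i,j)}\bar u_{ij}z_{ij}\qquad\text{subject to}\quad x_i-x_j\le c_{ij}+z_{ij},\quad z_{ij}\ge0.$$

We use the standard complementary slackness conditions [AMO, Chapter 9]. A feasible flow $\mathbf y$ and potentials $\mathbf x$, with $z_{ij}=(x_i-x_j-c_{ij})^+$, are both optimal if and only if

$$y_{ij}=0\ \text{ when } x_i-x_j<c_{ij},\qquad y_{ij}=\bar u_{ij}\ \text{ when } x_i-x_j>c_{ij}.\tag{5.1}$$

The residual network of an optimal flow has no negative cycle. Let $-x_j$ be the least cost of a residual path, possibly empty, ending at $j$. These potentials are integers in $[0,nC]$ and satisfy (5.1). We may therefore impose integrality, $0\le x_j\le nC$, and $z_{ij}\le(n+1)C$ without changing the optimal value of the dual.

Part 2 of Theorem 1.1 now finds optimal potentials with $O(\log(nC))$ minimum cuts, on graphs with $O(n^2)$ nodes and $O(mn)$ arcs. After the flows prescribed by (5.1) are fixed, one maximum flow computation routes the remaining supplies on the remaining arcs. It succeeds because every optimal flow satisfies (5.1), and the same condition shows that the resulting flow is optimal.
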